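# The Exact Price of Separable Uncertainty Sets in Robust Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu [11] proposed replacing the "separable" uncertainty sets of robust portfolio selection by a "joint" set for the mean returns and factor loadings. We determine the most that such a replacement can gain when the estimation errors are Gaussian with known covariance and the uncertainty set is the estimate plus a fixed closed convex set. Suppose that the parameters form $k$ blocks with independent errors. Then every joint set of confidence level $\omega>1/2$, dilated about the estimate by

$$\sqrt{k}\,\Phi^{-1}(\omega^{1/k})/\Phi^{-1}(\omega),$$

contains a separable set of level $\omega$, and this factor is best possible. We also find the exact factor for centered ellipsoids. For means versus loadings, with a centered factor sample, the largest possible saving in sample size is a factor of about $2.82$ at level $0.95$, and it tends to $2$ as $\omega\to1$. The saving of Lu's ellipsoid, with known variances, tends to $1$ as the number of assets grows. The results rest on a sharp inequality: a closed convex set of standard Gaussian measure $\omega$, dilated by $\sqrt k$, contains a $k$-fold product set of measure at least $\omega^k$. We derive it from the Hodge–Riemann relations for simple polytopes.

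**Key words:** Robust optimization, portfolio selection, confidence regions, Gaussian measure, Hodge–Riemann relations.

**MSC 2020 subject classification.** Primary: 90C17; secondary: 91G10, 60E15, 52A40.

## 1 Introduction

The mean-variance model of Markowitz [13] needs parameters that must be estimated from data. Robust portfolio selection guards against the estimation error by optimizing the worst case over a confidence region. The early regions were Cartesian products. Tütüncü and Koenig [17] bounded means and covariances separately, and Goldfarb and Iyengar [8] did the same for the means and loadings of a factor model.

Lu [11] argued that such "separable" sets can be too conservative. He introduced a "joint" ellipsoid for the means and loadings, solved the resulting robust maximum risk-adjusted return (RAR) problem by cone programming, and reported better performance in experiments (see also [12]). Ling and Xu [10] subsequently combined marginal and joint sets. In Section 5.1 of [11], Lu asked how conservative the separable set can be, and examined the question by simulation. Those comparisons involve one particular separable set, so they do not show how much is lost through separability itself.

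In this paper, we compare an arbitrary convex joint set with the best separable set of the same confidence level. We assume Gaussian errors with known covariance, and sets whose shape does not depend on the estimate. For independent blocks we find the worst-case loss exactly: at every level above $1/2$ for general sets, and at every level for symmetric sets. This gives a lower bound on the conservativeness of every joint set in the class. For correlated means and loadings we obtain bounds whose ratio tends to one at high confidence.

The main step is to show that $\sqrt k\,K$ contains a product set of standard Gaussian measure at least $\gamma(K)^k$, for every closed convex $K$ and every partition of the coordinates into $k$ blocks. For symmetric $K$, the same statement with $kK$ is elementary, since one can take the product of the central sections of $K$. Van Handel's subgaussian comparison theorem [19] compares dependent and independent Gaussian blocks at the scale $\sqrt k$. However, it concerns expectations of convex functions and loses a universal constant, and for $k=2$ the constant is the whole question. Bertsimas et al. [1] bounded the benefit of coupling for a given pair of uncertainty sets, with no constraint on their confidence levels.

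Our argument has several relatives in convex geometry. Milman, Nakamura and Tsuji [15] bounded from below the Gaussian measure of a Minkowski average of given sets when the covariances differ. Theorem 3.5 below goes in the opposite direction, with the sets to be chosen. The recent papers [20, 21] showed that a Legendre transform of an expected maximum on the sphere is concave in a Gram matrix. Lemma 3.4 has the same form, with the logarithm of a probability in place of an expectation. Our proof uses the Hodge–Riemann relations of McMullen [14] and Timorin [16], whose degree-two case was applied to mixed volume inequalities by van Handel [18]. The passage from volumes of polytopes to convolutions of exponential and normal laws follows an idea of Curry and Schoenberg [4] and Dahmen and Micchelli [5].

Section 2 describes the model and defines the price of separability. Section 3 proves the Gaussian inequality, and Section 4 uses it to compute the price. Section 5 shows that the price is actually paid in the robust RAR problem, and evaluates Lu's ellipsoid. Section 6 contains concluding remarks.

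## 2 Factor model and the price of separability

In this section, we recall the model of [8, 11] and relate dilations of an uncertainty set to sample size.

The returns of $n$ assets are $r=\mu+V^Tf+\epsilon$, where $f\sim\mathcal N(0,F)$ is a vector of $m$ factor returns and $\epsilon\sim\mathcal N(0,D)$ is independent of $f$. We take $F\succeq0$ and the diagonal matrix $D\succ0$ to be known. Let $B\in\Re^{m\times p}$ hold the factor returns of $p$ independent periods, let $e$ be an all-one vector, and assume that $A=(e\ \ B^T)$ has full column rank. Stack the vectors $x_i=(\mu_i,V_{1i},\dots,V_{mi})^T$ into $x\in\Re^d$, where $d=n(m+1)$, and let $\bar x$ be the least-squares estimate. Conditionally on $B$,

$$Z=x-\bar x\sim\mathcal N(0,\Sigma),\qquad \Sigma=D\otimes(A^TA)^{-1}. \tag{1}$$

We write $\gamma_\Sigma$ for this law and $\gamma$ for the standard Gaussian measure in any dimension. The standard normal distribution function is $\Phi$, and

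$$z(\omega)=\Phi^{-1}(\omega),\qquad w(\omega)=\Phi^{-1}\big((1+\omega)/2\big)$$

are its one-sided and two-sided critical values.

We consider uncertainty sets $\bar x+U$, where the *error set* $U$ does not depend on $\bar x$. We say that $U$ has *level* $\omega$ if $\gamma_\Sigma(U)\ge\omega$. The sets of [8, 11] also involve estimated residual variances. These are independent of $\bar x$, so those sets have the above form after conditioning on them, the level then being the conditional one.

Fix a partition of the $d$ coordinates into $k$ nonempty blocks. An error set is *separable* if it is a product $U_1\times\cdots\times U_k$ along these blocks. Three partitions are of interest:

(a) $\mu$ versus $V$, with $k=2$;

(b) $k$ groups of assets;

(c) the $2n$ blocks formed by each asset's mean and each asset's loading vector, as in [8].

By (1), the blocks of $Z$ are always independent in case (b). They are independent in cases (a) and (c) when the factor sample is centered, that is, when $Be=0$.

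For a closed convex error set $U$ of level $\omega$, the *price of separability* is

$$\kappa(U,\omega)=\inf\{\lambda>0:\ \lambda U\text{ contains a separable set of level }\omega\}. \tag{2}$$

For a portfolio $\phi\ge0$ with $e^T\phi=1$ and a risk aversion $\theta\ge0$, the RAR is

$$g(\phi,x)=\mu^T\phi-\theta\phi^T(V^TFV+D)\phi .$$

The robust problem of [11] maximizes its worst case over $\bar x+U$. We measure conservativeness by the *premium*

$$g(\phi,\bar x)-\inf_{y\in U}g(\phi,\bar x+y).$$

The following lemma shows that $\kappa^2$ is a ratio of sample sizes.

**Lemma 2.1** *Let $\hat U$ be the closed convex hull of an error set $U$, and let $U'\subseteq\lambda\hat U$ be separable of level $\omega$. Consider a second sample with $\lambda^2p$ periods and Gram matrix $\lambda^2A^TA$. Then $U'/\lambda$ is a separable set of level $\omega$ for the second sample. For every value of $\bar x$, $\phi$ and $\theta$, its premium is at most that of $U$.*

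*Proof.* The second sample has error covariance $\Sigma/\lambda^2$, which gives the level. The function $g$ is continuous and concave in $x$, so $U$ and $\hat U$ have the same premium. The conclusion follows from $U'/\lambda\subseteq\hat U$. ■

## 3 Product sets inside a convex set

In this section, we prove the Gaussian inequality behind our results. We first establish a fourth-order inequality for the normal distribution function, then turn it into concavity in the covariance matrix, and finally obtain the sets by duality.

We start by stating the degree-two case of the Hodge–Riemann relations. For its proof, see [14, 16]. Recall that a $\nu$-dimensional polytope is *simple* if each vertex lies on exactly $\nu$ facets.

**Lemma 3.1** *Let $\{y\in\Re^\nu: Cy\le\eta^0\}$ be a simple polytope of dimension $\nu\ge4$, with one inequality for each facet. For $\eta$ near $\eta^0$, the volume of $\{y:Cy\le\eta\}$ is a homogeneous polynomial $v(\eta)$ of degree $\nu$. If $\alpha$ is a homogeneous second-order differential operator with constant real coefficients and $\nabla(\alpha v)(\eta^0)=0$, then $(\alpha^2v)(\eta^0)\ge0$.*

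The usual statement uses the operator $\mathcal L=\sum_i\eta^0_i\partial_i$ and says that $\mathcal L^{\nu-3}\alpha v=0$ implies $\mathcal L^{\nu-4}\alpha^2v\ge0$. The two forms agree because $\mathcal L^ju=j!\,u(\eta^0)$ for every homogeneous polynomial $u$ of degree $j$.

For an $N\times N$ matrix $\Gamma\succ0$ and $h\in\Re^N$, let

$$\Psi(h,\Gamma)=\mathrm P(Y\le h),\qquad Y\sim\mathcal N(0,\Gamma).$$

This function is smooth and positive. Below, $\nabla$ and $\partial$ act on its first argument.

**Lemma 3.2** *For all $h$ and all $\Gamma\succ0$, we have $\nabla^2\log\Psi(h,\Gamma)\prec0$.*

*Proof.* Write $\Gamma=\Gamma_0+\varepsilon I$ with $\Gamma_0\succ0$ and $\varepsilon>0$. Then $\Psi(\cdot,\Gamma)$ is the convolution of $\gamma_{\Gamma_0}$ with $\Psi_0(y)=\prod_i\Phi(y_i/\sqrt\varepsilon)$, and $\nabla^2\log\Psi_0\prec0$. Differentiation gives

$$\nabla^2\log\Psi=\Gamma_0^{-1}\mathrm{Cov}(W)\Gamma_0^{-1}-\Gamma_0^{-1},$$

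where $W$ has density proportional to $\Psi_0(y)\exp(-(y-h)^T\Gamma_0^{-1}(y-h)/2)$. The Brascamp–Lieb inequality [3] bounds the covariance of a density $e^{-u}$ with $\nabla^2u\succ0$ by the mean of $(\nabla^2u)^{-1}$. Hence

$$\mathrm{Cov}(W)\preceq \mathrm E\big[(\Gamma_0^{-1}-\nabla^2\log\Psi_0(W))^{-1}\big]\prec\Gamma_0 ,$$

and the conclusion follows. ■

In the next lemma, we transfer Lemma 3.1 to the normal distribution function.

**Lemma 3.3** *Fix $\Gamma\succ0$, and let $Q$ be a real polynomial of degree at most two on $\Re^N$. If the function $Q(\partial)\Psi$ and its gradient both vanish at $h$, then $Q(\partial)^2\Psi\ge0$ at $h$.*

*Proof.* *Step 1: reduction to a density.* Let $\psi$ be the density of $Y+(E_1,\dots,E_N)^T$, where $Y\sim\mathcal N(0,\Gamma)$ and the standard exponential variables $E_i$ are all independent. Completing the square gives

$$\psi(y)=\exp(-e^Ty+e^T\Gamma e/2)\,\Psi(y-\Gamma e,\Gamma).$$

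Multiplication by an exponential only shifts the argument of $Q$. It therefore suffices to prove the assertion for $\psi$, at an arbitrary point $y^0$ and for an arbitrary $Q$ of degree at most two. By Lemma 3.2, $\nabla^2\log\psi\prec0$. Taking a Schur complement, we see that

$$J=\begin{pmatrix}\nabla^2\psi&\nabla\psi\\ \nabla\psi^T&\psi\end{pmatrix}(y^0)\quad\text{is invertible.} \tag{3}$$

*Step 2: approximation by sums of exponential variables.* Write $\Gamma=\sum_{i=1}^Nc_ic_i^T$. For an integer $\ell\ge3$, put $q=N(2\ell+1)$. Let $a_1,\dots,a_q\in\Re^N$ consist of the $N$ coordinate vectors and $\ell$ copies of each of the $2N$ vectors $\pm c_i/\sqrt{2\ell}$. With independent standard exponential variables $E_1,\dots,E_q$, let $\psi_\ell$ be the density of

$$\Big(\sum_jE_ja_j,\ \ q^{-1/2}\sum_j(E_j-1)\Big)\in\Re^{N+1}. \tag{4}$$

The sum and the difference of two independent standard exponential variables are uncorrelated. By the central limit theorem, (4) therefore converges in law, as $\ell\to\infty$, to a vector with density $\psi(y)\Phi'(\sigma)$.

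At the frequency $(\xi,\tau)$, the characteristic function of (4) has modulus

$$\prod_j\big(1+(\xi^Ta_j+\tau/\sqrt q)^2\big)^{-1/2}.$$

We discard the factors of the coordinate vectors, pair the opposite vectors, and use $(1+(a+b)^2)(1+(a-b)^2)\ge1+2a^2+2b^2$. The modulus is then at most

$$\Big(1+\frac{\xi^T\Gamma\xi+\tau^2/2}{\ell}\Big)^{-\ell/2}.$$

This bound is nonincreasing in $\ell$. For $\ell=N+6$ it remains integrable after multiplication by any polynomial of degree four. By Fourier inversion and dominated convergence, $\psi_\ell(y,\sigma)\to\psi(y)\Phi'(\sigma)$ uniformly, together with all derivatives of order at most four.

Now define

$$T_\ell(y,s)=\sqrt{2\pi}\,\exp(s-q)\,\psi_\ell\big(y,(s-q)/\sqrt q\big).$$

Differentiating $T_\ell$ in $s$ amounts to applying $1+q^{-1/2}\partial_\sigma$ to $\psi_\ell$. Thus, whenever $y_\ell\to y^0$ and $s_\ell-q\to0$,

$$\partial_y^\beta\partial_s^j\,T_\ell(y_\ell,s_\ell)\to\partial^\beta\psi(y^0)\qquad\text{for }|\beta|+j\le4. \tag{5}$$

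*Step 3: $T_\ell$ is a volume.* Let $M$ be the matrix with columns $(a_j^T,1)^T$, which has rank $N+1$. The density of $(E_1,\dots,E_q)$ equals $\exp(-s)$ on the polytope

$$P(y,s)=\{u\in\Re^q:\ u\ge0,\ Mu=(y^T,s)^T\}.$$

Hence $T_\ell(y,s)$ is a fixed positive multiple of the $\nu$-dimensional volume of $P(y,s)$, where $\nu=q-N-1\ge4$.

Choose the points $(y_\ell,s_\ell)$ in (5) outside the finitely many subspaces spanned by $N$ columns of $M$. For large $\ell$, the polytope $P(y_\ell,s_\ell)$ has positive volume by (5). Each of its vertices has exactly $N+1$ positive coordinates, and so exactly $\nu$ active inequalities. The polytope is therefore simple. Moreover, each inequality $u_j\ge0$ either defines its own facet or is strict on the whole polytope.

For $\eta\in\Re^q$, the polytope $\{u\in\ker M:-u\le\eta\}$ is a translate of $P(M\eta)$, so its volume is proportional to $T_\ell(M\eta)$. The strict inequalities do not affect this volume locally. Since $M$ is onto, Lemma 3.1 and the chain rule show that every homogeneous second-order operator $\alpha$ in $(y,s)$ with constant coefficients satisfies

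$$\nabla_{y,s}(\alpha T_\ell)(y_\ell,s_\ell)=0\quad\Longrightarrow\quad(\alpha^2T_\ell)(y_\ell,s_\ell)\ge0. \tag{6}$$

*Step 4: passage to the limit.* Suppose that $Q(\partial)\psi$ and its gradient vanish at $y^0$. Let $\alpha$ be obtained from $Q(\partial_y)$ by multiplying each term by the power of $\partial_s$ that brings its order to two. By (5), $\nabla_{y,s}(\alpha T_\ell)(y_\ell,s_\ell)\to0$. We look for a corrected operator

$$\alpha_\ell=\alpha+\partial_s\,(b_\ell^T\nabla_{y,s}),\qquad b_\ell\in\Re^{N+1},$$

that satisfies the hypothesis of (6). This is a linear system for $b_\ell$ whose right-hand side tends to zero. Its matrix is $\nabla^2_{y,s}(\partial_sT_\ell)(y_\ell,s_\ell)$, which tends to $J$ by (5). In view of (3), the system is solvable for large $\ell$, and $b_\ell\to0$. Using (5) and (6), we conclude that

$$Q(\partial)^2\psi(y^0)=\lim_{\ell\to\infty}(\alpha_\ell^2T_\ell)(y_\ell,s_\ell)\ge0. \qquad ■$$

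We next combine Lemma 3.3 with the heat equation. For $a\in\Re^N$ with $a\ge0$, define

$$S(a,\Gamma)=\inf_{h\in\Re^N}\{a^Th-\log\Psi(h,\Gamma)\}.$$

**Lemma 3.4** *For every $a\ge0$, the function $S(a,\cdot)$ is concave on the positive definite matrices.*

*Proof.* The case $a=0$ is trivial. If some $a_i=0$, letting $h_i\to\infty$ removes the $i$th coordinate and replaces $\Gamma$ by a principal submatrix. So we may assume that all $a_i>0$.

Fix $\Gamma\succ0$ and a symmetric matrix $H$, and let $L(h,t)=\log\Psi(h,\Gamma+tH)$ for small $t$. Since $\Psi(h,\Gamma)\le\min_i\Phi(h_i/\sqrt{\Gamma_{ii}})$, the function $a^Th-L(h,t)$ is coercive in $h$. By Lemma 3.2 and the implicit function theorem, it has a unique minimizer $h(t)$, which is smooth in $t$.

Put $b=h'(0)$. Differentiating the relation $\nabla L(h(t),t)=a$ and the optimal value, we obtain, at $(h(0),0)$,

$$\nabla(\partial_t+b^T\nabla)L=0,\qquad \frac{d^2}{dt^2}S(a,\Gamma+tH)\Big|_{t=0}=-(\partial_t+b^T\nabla)^2L. \tag{7}$$

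The function $\Psi(h,\Gamma+tH)$ satisfies the heat equation $\partial_t\Psi=\frac12\sum_{i,j}H_{ij}\partial_i\partial_j\Psi$. Thus $\partial_t+b^T\nabla$ acts on $\Psi$ and its derivatives as

$$\mathcal D=\tfrac12\sum_{i,j}H_{ij}\partial_i\partial_j+b^T\nabla .$$

Let $c$ be the value of $\mathcal D\Psi/\Psi$ at $(h(0),0)$. At this point $(\mathcal D-c)\Psi$ vanishes, and so does its gradient, by the first relation in (7). Lemma 3.3 now yields

$$(\partial_t+b^T\nabla)^2L=\frac{\mathcal D^2\Psi}{\Psi}-c^2=\frac{(\mathcal D-c)^2\Psi}{\Psi}\ge0 .$$

Together with (7), this proves the lemma. ■

In the following theorem, we deduce a reverse form of the log-concavity of Gaussian measures.

**Theorem 3.5** *Let $\Sigma_1,\dots,\Sigma_k\succeq0$, and let $t_1,\dots,t_k>0$ have sum one. Assume that $\bar\Sigma=\sum_jt_j\Sigma_j\succ0$. Then, for every closed convex $K\subseteq\Re^d$ with $\gamma_{\bar\Sigma}(K)>0$, there are closed convex sets $K_1,\dots,K_k$ such that*

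$$\sum_jt_jK_j\subseteq K,\qquad\prod_j\gamma_{\Sigma_j}(K_j)^{t_j}\ge\gamma_{\bar\Sigma}(K).$$

*Proof.* We first treat distribution functions. Given $N\times N$ matrices $\Gamma_j\succ0$, put $\Gamma=\sum_jt_j\Gamma_j$ and

$$G(h)=\sup\Big\{\sum_jt_j\log\Psi(h_j,\Gamma_j):\ \sum_jt_jh_j=h\Big\}.$$

This function is finite, concave and nondecreasing on $\Re^N$, so it has a supergradient $a\ge0$ at any given $h$. By Lemma 3.4,

$$a^Th-G(h)=\inf_{h'}\{a^Th'-G(h')\}=\sum_jt_jS(a,\Gamma_j)\le S(a,\Gamma)\le a^Th-\log\Psi(h,\Gamma).$$

Hence

$$G(h)\ge\log\Psi(h,\Gamma). \tag{8}$$

We may assume that $K\ne\Re^d$. Write $K=\{y:c_i^Ty\le b_i,\ i=1,2,\dots\}$ with all $c_i\ne0$. Let $C_N$ have rows $c_1^T,\dots,c_N^T$, and let $b^N=(b_1,\dots,b_N)^T$. We apply (8) with $h=b^N$ and $\Gamma_j^N=C_N\Sigma_jC_N^T+\varepsilon_NI$. Hyperplanes have $\gamma_{\bar\Sigma}$-measure zero, so $\Psi(b^N,C_N\bar\Sigma C_N^T+\varepsilon I)$ tends to a limit of at least $\gamma_{\bar\Sigma}(K)$ as $\varepsilon\downarrow0$. For each $N\ge2$ we can therefore choose $\varepsilon_N\in(0,1/N)$ and vectors $h_j^N$ with

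$$\sum_jt_jh_j^N=b^N,\qquad\prod_j\Psi(h_j^N,\Gamma_j^N)^{t_j}\ge(1-1/N)\,\gamma_{\bar\Sigma}(K). \tag{9}$$

The probabilities in (9) are bounded away from zero. For fixed $i$ and $j$, the coordinate $h^N_{j,i}$ is thus bounded below uniformly in $N$. By the first relation in (9), it is also bounded above. Along a diagonal subsequence, $h^N_{j,i}\to h_{j,i}$ for all $i,j$, and $\Psi(h_j^N,\Gamma_j^N)\to\pi_j$ for all $j$. Set

$$K_j=\{y:\ c_i^Ty\le h_{j,i},\ i=1,2,\dots\}.$$

Since $\sum_jt_jh_{j,i}=b_i$, we have $\sum_jt_jK_j\subseteq K$. For each fixed $N_0$, the portmanteau theorem for closed sets shows that the first $N_0$ inequalities of $K_j$ hold with $\gamma_{\Sigma_j}$-probability at least $\pi_j$. Letting $N_0\to\infty$ gives $\gamma_{\Sigma_j}(K_j)\ge\pi_j$, and (9) completes the proof. ■

We now specialize this result to product sets.

**Theorem 3.6** *Let $K\subseteq\Re^{d_1}\times\cdots\times\Re^{d_k}$ be closed and convex with $\gamma(K)>0$. Then there are closed convex sets $P_j\subseteq\Re^{d_j}$ such that*

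$$P_1\times\cdots\times P_k\subseteq\sqrt k\,K,\qquad\gamma(P_1\times\cdots\times P_k)\ge\gamma(K)^k .$$

*For each value of $\gamma(K)$ in $(0,1)$, there is a half-space $K$ for which no product set in $\sqrt k\,K$ has larger measure.*

*Proof.* Apply Theorem 3.5 with $t_j=1/k$ and with $\Sigma_j$ equal to $k$ times the orthogonal projection onto the $j$th block, so that $\bar\Sigma=I$. Viewing $\Re^{d_j}$ as a subspace, let $P_j=\{y_j\in\Re^{d_j}:\sqrt k\,y_j\in K_j\}$. Then $\gamma(P_j)=\gamma_{\Sigma_j}(K_j)$, which gives the bound on the measure. If $y_j\in P_j$ for all $j$, then $(y_1,\dots,y_k)/\sqrt k=\sum_jt_j\sqrt k\,y_j\in K$.

For the last assertion, take unit vectors $a_j\in\Re^{d_j}$ and the half-space

$$K=\Big\{y:\ \sum_ja_j^Ty_j\le\sqrt k\,z(\omega)\Big\}, \tag{10}$$

which has measure $\omega$. Let $P=\prod_jP_j\subseteq\lambda K$ be nonempty, and let $b_j$ be the supremum of $a_j^Ty_j$ over $P_j$. Then $\sum_jb_j\le\lambda\sqrt k\,z(\omega)$. By the log-concavity of $\Phi$,

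$$\gamma(P)\le\prod_j\Phi(b_j)\le\Phi\big(\lambda z(\omega)/\sqrt k\big)^k. \tag{11}$$

For $\lambda=\sqrt k$, the right-hand side is $\omega^k$. ■

## 4 Exact price of separable uncertainty sets

In this section, we compute the largest value of the price (2). We need two known facts about Gaussian measure: the isoperimetric inequality [2] and the S-inequality [9]. Let $\mathcal E=\{y:y^T\Sigma^{-1}y\le1\}$.

**Lemma 4.1** *Let $U$ be closed and convex with $\gamma_\Sigma(U)\ge\omega$, where $0<\omega<1$. Then $\gamma_\Sigma(U+c\,\mathcal E)\ge\Phi(z(\omega)+c)$ for all $c\ge0$. If $U=-U$, then also $\gamma_\Sigma(\lambda U)\ge2\Phi(\lambda w(\omega))-1$ for all $\lambda\ge1$.*

We now establish the main result. Define

$$\kappa_k(\omega)=\sqrt k\,\frac{z(\omega^{1/k})}{z(\omega)},\qquad \kappa^s_k(\omega)=\sqrt k\,\frac{w(\omega^{1/k})}{w(\omega)} .$$

**Theorem 4.2** *Assume that the $k$ blocks of $Z$ are independent. Let $U$ be a closed convex error set of level $\omega\in(0,1)$. Then $\lambda U$ contains a separable closed convex set of level $\omega$ in each of the following cases:*

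*i) $\omega>1/2$ and $\lambda=\kappa_k(\omega)$;*

*ii) $U=-U$ and $\lambda=\kappa_k^s(\omega)$;*

*iii) $U\supseteq R\,\mathcal E$ for some $R>0$, and $\lambda=\sqrt k\,\big(1+(z(\omega^{1/k})-z(\omega))/R\big)$.*

*For all block sizes, the constant in i) is attained by a half-space, and the constant in ii) is the supremum of $\kappa(U,\omega)$ over centered ellipsoids of level $\omega$.*

*Proof.* A linear change of variables within each block reduces the problem to $\Sigma=I$. By Theorem 3.6, it suffices to show in each case that $(\lambda/\sqrt k)U$ has measure at least $\omega^{1/k}$.

In case ii), this is the second part of Lemma 4.1. In case iii), put $c=z(\omega^{1/k})-z(\omega)$. Convexity gives $U+c\,\mathcal E\subseteq(1+c/R)U$, and the first part of Lemma 4.1 applies. In case i), we have $U\supseteq z(\omega)\mathcal E$, since otherwise strict separation would place $U$ in a half-space of measure less than $\omega$. So case i) is case iii) with $R=z(\omega)$.

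We turn to sharpness. For the half-space (10), inequality (11) shows that a product set of level $\omega$ requires $\lambda\ge\kappa_k(\omega)$.

For ellipsoids, fix $w'>w(\omega)$ and consider the slab $\{y:|\sum_ja_j^Ty_j|<\sqrt k\,w'\}$, with $a_j$ as in (10). It has measure greater than $\omega$ and is an increasing union of centered ellipsoids. Hence it contains a centered ellipsoid $U$ of level $\omega$. Suppose that $\prod_jP_j\subseteq\lambda U$ has level $\omega$. Let $2b_j$ be the length of the smallest interval containing the values of $a_j^Ty_j$ on $P_j$. Then $\sum_jb_j\le\lambda\sqrt k\,w'$ and $\gamma(P_j)\le2\Phi(b_j)-1$. Since $2\Phi-1$ is increasing and concave on $[0,\infty)$,

$$\omega\le\big(2\Phi(\lambda w'/\sqrt k)-1\big)^k .$$

Thus $\kappa(U,\omega)\ge\sqrt k\,w(\omega^{1/k})/w'$, and we let $w'\downarrow w(\omega)$. ■

For a centered factor sample and $\omega>1/2$, the worst-case price of separating $\mu$ from $V$ is therefore $\kappa_2(\omega)$, whatever the numbers of assets and factors. The worst-case price of the finer product structure used in [8] is $\kappa_{2n}(\omega)$.

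We next drop the assumption that the factor sample is centered. Define $\rho\ge0$ by

$$\rho^2=e^TB^T(BB^T)^{-1}Be/p .$$

We have $\rho<1$ because $A$ has full column rank. When $F\succ0$, rotational invariance gives $\mathrm E[\rho^2]=m/p$, so $\rho$ is typically small in long samples.

**Theorem 4.3** *For the partition into $\mu$ and $V$, and for $1/2<\omega<1$,*

$$\sqrt{\frac2{1-\rho}}\ \le\ \sup_U\kappa(U,\omega)\ \le\ \sqrt{\frac2{1-\rho}}\ \frac{z(\omega')}{z(\omega)},\qquad \omega'=\exp\Big(-\frac{1-\omega}2\Big),$$

*where the supremum is over closed convex error sets of level $\omega$. The ratio of the two bounds tends to one as $\omega\to1$.*

*Proof.* The first diagonal entries of $A^TA$ and of its inverse are $p$ and $1/(p(1-\rho^2))$. Hence $\rho$ is the largest canonical correlation between the two blocks $Z_1$ and $Z_2$ of $Z$. It follows that $\Sigma\succeq\Sigma'=(1-\rho)\Sigma_0$, where $\Sigma_0$ is the block-diagonal part of $\Sigma$.

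We may assume that $U\ne\Re^d$. Let $K=(z(\omega')/z(\omega))U$. As in the preceding proof, $\gamma_\Sigma(K)\ge\omega'>1/2$.

We claim that $\gamma_{\Sigma'}(K)\ge\omega'$. This comparison is due to Fogarty [7], and we include a short argument. By Ehrhard's inequality [6], $u(y)=\Phi^{-1}(\gamma_{\Sigma'}(K-y))$ is concave, so $u(y)\le u(0)+b^Ty$ for some $b$. With $W\sim\mathcal N(0,\Sigma-\Sigma')$,

$$\omega'\le\mathrm E\,\Phi(u(W))\le\Phi\Big(u(0)\big/\sqrt{1+\mathrm{Var}(b^TW)}\Big).$$

Since $\omega'>1/2$, this implies $u(0)\ge z(\omega')$, as claimed.

Applying Theorem 3.6 in coordinates in which $\Sigma_0=I$, we obtain $P_1\times P_2\subseteq\sqrt{2/(1-\rho)}\,K$ such that the probabilities $\pi_j=\mathrm P(Z_j\in P_j)$ satisfy $\pi_1\pi_2\ge(\omega')^2$. Therefore

$$\mathrm P(Z\in P_1\times P_2)\ge\pi_1+\pi_2-1\ge1+\log(\pi_1\pi_2)\ge\omega ,$$

which proves the upper bound.

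For the lower bound, choose $a_1^TZ_1$ and $a_2^TZ_2$ with unit variances and correlation $-\rho$. The half-space $U=\{y:a_1^Ty_1+a_2^Ty_2\le z(\omega)\sqrt{2(1-\rho)}\}$ has level $\omega$. On a product set of level $\omega$, each $a_j^Ty_j$ has supremum at least $z(\omega)$. So such a set lies in $\lambda U$ only if $\lambda\sqrt{2(1-\rho)}\ge2$.

The last assertion follows from $z(1-\delta)\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$. ■

## 5 Consequences for robust portfolios

In this section, we consider the partition into $\mu$ and $V$ with a centered factor sample. By Lemma 2.1 and Theorem 4.2, every joint error set of level $\omega>1/2$, convex or not, is at least as conservative as some separable set based on $\kappa_2(\omega)^2$ times as many periods. Table 1 lists this factor and its counterpart for centered ellipsoids.

**Table 1: Largest saving in sample size from a joint set**

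| $\omega$ | 0.90 | 0.95 | 0.99 | $\to1$ |
|---|---|---|---|---|
| all convex sets, $\kappa_2(\omega)^2$ | 3.24 | 2.82 | 2.45 | 2 |
| centered ellipsoids, $\kappa_2^s(\omega)^2$ | 2.81 | 2.60 | 2.37 | 2 |

### 5.1 Markets in which the price is paid

A separable set might match the premiums of a joint set without being contained in it. The next result shows that this does not improve the constant $\kappa_2(\omega)^2$, nor the constant $2$ that Theorem 4.2 iii) gives for large $R$.

**Proposition 5.1** *Let $m=1$, $F=1$, $D=I$, $\theta=1/2$ and $\bar V=e^T$. Compare a sample with $A^TA=pI$ and a second sample with Gram matrix $p'I$. Say that a separable set of level $\omega$ for the second sample matches $U$ if its premium is at most that of $U$ for every portfolio.*

*i) Let $n=1$ and fix $\omega\in(1/2,1)$. As $p\to\infty$, there are convex sets $U$ of level $\omega$ that can be matched only if $p'/p\ge\kappa_2(\omega)^2-o(1)$.*

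*ii) Fix $\omega\in(0,1)$, and let $n\to\infty$ with $p/\log n\to\infty$. There are symmetric polytopes $U$ of level $\omega$ for which the least ratio $p'/p$ that allows a match tends to $2$.*

*Proof.* Write an error as $y=(y_\mu,y_V)\in\Re^n\times\Re^n$. The premium of $\phi$ is the supremum over the error set of

$$\Lambda(y)=\phi^T(y_V-y_\mu)+(\phi^Ty_V)^2/2 .$$

For i), let $U=\{y:\Lambda(y)\le c_p\}$, where $c_p$ is the $\omega$-quantile of $\Lambda(Z)$. Its premium is $c_p=(\sqrt2\,z(\omega)+o(1))/\sqrt p$. On a separable set of level $\omega$ for the second sample, let $b_1/\sqrt{p'}$ and $b_2/\sqrt{p'}$ be the suprema of $-y_\mu$ and $y_V$. Then $\Phi(b_1)\Phi(b_2)\ge\omega$, so $b_1+b_2\ge2z(\sqrt\omega)$. The premium of this set is at least $2z(\sqrt\omega)/\sqrt{p'}$, and i) follows.

For ii), let $R=\sqrt{2\log(2n/(1-\omega))}$ and

$$U=\big\{y:\ \|y_V-y_\mu\|_\infty\le R\sqrt{2/p},\ \ \|y_V\|_\infty\le R/\sqrt p\big\}.$$

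This set has level $\omega$ by the union bound, and it contains $R\,\mathcal E$. By Theorem 4.2 iii) and Lemma 2.1, a ratio of $2+o(1)$ suffices. All premiums of $U$ are at most

$$R\sqrt{2/p}+R^2/(2p)=(2+o(1))\sqrt{(\log n)/p}. \tag{12}$$

Now take any separable set of level $\omega$ for the second sample, and let $t=z(1-3\log(1/\omega)/n)$. Suppose that the supremum of $y_{V,i}$ is below $t/\sqrt{p'}$ for exactly $j$ indices $i$. Then $\omega\le\Phi(t)^j\le\omega^{3j/n}$, so $j\le n/3$. The same holds for $-y_{\mu,i}$. Hence both suprema are at least $t/\sqrt{p'}$ for some asset. The portfolio consisting of that asset has premium at least

$$2t/\sqrt{p'}=(2\sqrt2+o(1))\sqrt{(\log n)/p'} .$$

Comparison with (12) gives $p'/p\ge2-o(1)$. ■

### 5.2 The joint ellipsoid of Lu

With the known variances in place of their estimates, the error set of [11] is $R\,\mathcal E$, where $R^2$ is the $\omega$-quantile of $\chi^2_d$. We show that it realizes almost none of the possible saving.

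**Proposition 5.2** *For the partition into $\mu$ and $V$, a centered factor sample and a fixed $\omega\in(0,1)$, this ellipsoid satisfies $\kappa(R\,\mathcal E,\omega)=1+O(d^{-1/2})$.*

*Proof.* The price is at least one, since $\lambda R\,\mathcal E$ has measure less than $\omega$ for $\lambda<1$. For the upper bound, use coordinates in which $\Sigma=I$, and let $t=\sqrt{2\log(2/(1-\omega))}$. By Gaussian concentration and the union bound, the product of the balls of radii $\sqrt n+t$ and $\sqrt{nm}+t$ has level $\omega$. It lies in the ball of radius $\sqrt d+\sqrt2\,t$. The central limit theorem gives $R=\sqrt d+O(1)$, and the conclusion follows. ■

The simulations in [11] use $n=50$ and $m=5$. The $0.975$-quantiles of $\chi^2_{50}$ and $\chi^2_{250}$ are about $71.4$ and $295.7$, and the $0.95$-quantile of $\chi^2_{300}$ is about $341.4$. At these dimensions and level $0.95$, a product of one ellipsoid for $\mu$ and one for $V$ therefore fits inside $R\,\mathcal E$ once the sample is $8\%$ longer. This suggests that the differences observed in [11] come mainly from pooling the errors across assets, and much less from coupling $\mu$ with $V$.

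## 6 Concluding Remarks

We have determined the most that a joint uncertainty set can gain over separable ones, for independent Gaussian blocks with known covariance and sets of fixed shape. The worst cases are half-spaces among all convex sets and slabs among symmetric ones, and the answer does not depend on the block sizes. Lu [11] set aside the variance-constrained and return-constrained robust models because they see only the projections of a joint set. By Theorems 4.2 and 4.3, the product structure that these models impose costs only a dimension-free factor in sample size, for fixed $\omega>1/2$ and $\rho$, provided that the product is chosen well.

Several questions remain. Our proof shows that the separable set exists, but it gives no efficient way to compute it. Theorem 4.3 leaves a gap at fixed confidence levels when $\rho>0$. We have not treated unknown residual variances, or sets whose shape depends on the estimate. Finally, Theorem 3.6 controls the product of the measures $\gamma(P_j)$, and we do not know whether each of them can be made at least $\gamma(K)$ when $\gamma(K)\ge1/2$.
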